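# Universal prediction over a computable metric space and difference randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a sequence of points without a reference measure, with error measured by the Hellinger distance. The points lie in an effectively compact metric space, for instance the Hilbert cube, into which every SCT₃ space embeds. Using an optimal superfarthingale, we construct a $\emptyset'$-computable predictor whose errors are summable on every difference random path of every process with computable conditional distributions. Over $[0,1]$ this is exact: a binary sequence is difference random if and only if some predictor converges for all such processes simulated from it. In particular, no predictor over $[0,1]$ converges on all Martin-Löf random paths. A second $\emptyset'$-computable predictor attains Solomonoff's expected error bound, up to a logarithmic term, for all computable measures. Over $[0,1]$, no Borel predictor has both a computable bound on its expected total error and convergence on all difference random paths.

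## 1 Introduction

Over a finite alphabet, Solomonoff's predictor [15] converges almost surely to any computable measure $\mu$, and its expected total error is bounded in terms of the complexity $K(\mu)$. It does not converge on all Martin-Löf random sequences [12, 13], but other predictors do [12]. This is possible because of a theorem of Vovk [17]: two computable measures for which a sequence is Martin-Löf random make asymptotically equal predictions along it. A random sequence thus determines its own probabilities.

Miyabe [14] began to extend the theory to sequences of points in a computable topological space. He constructed an optimal superfarthingale and proved that the forecasts it induces converge almost surely in Hellinger distance. His theorem needs reference forecasts, with respect to which the truth has a density given by a c.e. farthingale. He closed by suggesting that convergence on individual sequences calls for a notion such as 2-randomness or difference randomness.

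We ask what any predictor can achieve over a general space when no reference forecasts are given. By a computable process we mean one whose next-step distribution is computable from the past. Both notions named by Miyabe appear in the answer.

Theorem 6 gives one $\emptyset'$-computable predictor whose Hellinger errors are summable on every difference random path of every computable process. Theorem 8 is the converse over $[0,1]$. A seed $Z\in2^\omega$ is difference random exactly when some predictor, effective or not, converges for all computable processes simulated from $Z$.

The converse holds because Vovk's theorem fails for real-valued observations. Here is the simplest example. Let $\alpha$ be the binary expansion of a left-c.e. Martin-Löf random real. One process tosses a fair coin with outcomes $0$ and $1$. Another does the same, but reports the outcome $0$ as $2^{-s-2}$ if the bits tossed so far are found at stage $s$ to lie to the left of $\alpha$. Both processes are computable, and $\alpha$ is Martin-Löf random for both. Whenever $\alpha_n=1$, they give the interval $(0,1)$ the probabilities $0$ and $1/2$. Theorem 7 produces such a disagreement from every Martin-Löf random seed that is not difference random. The disagreements there are uniformly distributed in $[0,1]$, which attains a general upper bound (Theorem 5).

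Theorem 9 extends Solomonoff's bound, up to a logarithmic term, to all computable measures over a general space. Its predictor is $\emptyset'$-computable and converges on the 2-random paths of computable processes. Theorem 10 shows that over $[0,1]$ the two predictors cannot be combined. Every Borel predictor with a computable expected error bound fails on a weakly 2-random sequence of independent uniform variables.

The closest earlier results on individual sequences are those of Vovk [17], of Hutter and Muchnik [12], and of Huttegger, Walsh and Zaffora Blando [11]. They concern discrete alphabets. Vovk's game-theoretic merging theorem [18] allows a general space, but its strategies use Radon–Nikodym derivatives, which need not be computable [10]. Bienvenu, Hölzl, Miller and Nies [3] characterized difference randomness among Martin-Löf random points by a different analytic property, positive Lebesgue density.

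We use the optimal superfarthingale to test hypotheses. We make no claim about the particular forecasts that its ratios induce in [14].

Section 3 proves a merging theorem for two arbitrary forecasters. Section 4 constructs the first predictor, and Section 5 proves that difference randomness is necessary. Section 6 treats error bounds.

## 2 Preliminaries

For computability theory, including the recursion theorem, the low basis theorem and prefix complexity $K$, see [5]. We write $\emptyset'_s$ for the part of the halting set enumerated by stage $s$, and $\lambda$ for the fair-coin measure on $2^\omega$.

### 2.1 Algorithmic probability

For probability measures $p,q$, write $p(f)=\int f\,dp$ and
$$h(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2,\qquad \mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|.$$
As in [12, 14], we call $h$ the Hellinger distance. It is convex in each argument, and $\sqrt h$ is a metric. We have $\mathrm{TV}^2\le h\le 2\,\mathrm{TV}$, and $h$ is at most the Kullback–Leibler divergence $\mathrm{KL}$.

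The next two theorems are quoted only for comparison.

**Theorem 1 (Hutter and Muchnik [12]).** *Over a finite alphabet, there is a mixture of all computable measures such that, for every computable $\mu$, its Hellinger errors are summable on every $\mu$-Martin-Löf random sequence, and their expected sum is bounded by a computable function of an index of $\mu$.*

**Theorem 2 (Vovk [17]).** *Let $\mu,\nu$ be computable measures on $2^\omega$ with full support, and let $x$ be $\mu$-Martin-Löf random. Then $x$ is $\nu$-Martin-Löf random if and only if $\sum_n h(\mu(\cdot|x_{<n}),\nu(\cdot|x_{<n}))<\infty$.*

### 2.2 Computable topology

See [8] for computable metric spaces and measures. A function $f$ is *c.e.* if the sets $\{f>r\}$, for $r\in\mathbb Q$, are uniformly c.e. open. A non-negative c.e. function is the limit of a non-decreasing computable sequence of computable functions. Under a partial computable map, the preimage of a c.e. open set is the trace on the domain of a c.e. open set, uniformly.

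Throughout, $X$ is an effectively compact computable metric space. Every computable metric space embeds computably in the Hilbert cube. So does every SCT₃ space, with the functions of [20, Theorem 4.1(5)] as coordinates. For these spaces we let $X$ be the cube, and our predictions are measures on the cube.

Fix a computable sequence $(u_j)_{j\ge0}$ dense in $C(X)$, with $u_0=0$. Let $v_j$ be $u_j$ truncated to $[-1,1]$. Let $\mathcal M$ be the space of probability measures on $X$, with the metric
$$\|p-q\|^2=\sum_j2^{-j-3}\,(p(v_j)-q(v_j))^2 .$$
This metric gives the weak topology and the usual computability structure, and $\mathcal M$ is effectively compact.

A *forecasting system* is a partial map $\varphi$ from $X^*$ to $\mathcal M$. A *predictor* is a total forecasting system. We write $\varphi_n(x)=\varphi(x_{<n})$. A *path* of $\varphi$ is an $x\in X^\omega$ for which every $\varphi_n(x)$ is defined.

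**Definition 1 (Computable process).** *A computable process is a pair $(\mu,\varphi)$, where $\mu$ is a computable probability measure on $X^\omega$ and $\varphi$ is a partial computable forecasting system, such that $\mu$-almost every $x$ is a path and $\varphi_n$ is a conditional distribution of $x_n$ given $x_{<n}$.*

Every total computable forecasting system determines a computable process by iterated integration. So does a computable forecasting system on a subspace of $X$, after the usual extension to a $\Pi^0_2$ domain.

### 2.3 Algorithmic randomness

Let $\mu$ be a computable probability measure on a computable metric space. A *difference test* consists of uniformly c.e. open sets $U_k,W_k$ with $\mu(U_k\setminus W_k)\le2^{-k}$. A point is *difference random* if it lies in $\bigcap_k(U_k\setminus W_k)$ for no such test.

Requiring $W_k=\emptyset$ gives *Martin-Löf randomness*, and relativizing that notion to $\emptyset'$ gives *2-randomness*. A point is *weakly 2-random* if it lies in no null $\Pi^0_2$ set. We have
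$$\text{2-random}\Rightarrow\text{weakly 2-random}\Rightarrow\text{difference random}\Rightarrow\text{Martin-Löf random}.$$

**Theorem 3 (Franklin and Ng [6]).** *A sequence $Z\in2^\omega$ is $\lambda$-difference random if and only if it is $\lambda$-Martin-Löf random and $Z\not\ge_T\emptyset'$.*

We say that a point $z$ *computes $\emptyset'$* if there are uniformly c.e. open sets $O_k$ such that $z\in O_k\iff k\notin\emptyset'$. On $2^\omega$ this is the usual notion. If a computable image of $z$ computes $\emptyset'$, then so does $z$.

The uniform many-one completeness of $\emptyset'$ and the recursion theorem give the following principle.

**(R)** If $z$ computes $\emptyset'$, then while enumerating a set $A$ we may use uniformly c.e. open sets $O_a$ such that $z\in O_a\iff a\notin A$.

The next lemma carries one direction of Theorem 3, and its proof idea, to general spaces.

**Lemma 1.** *A difference random point does not compute $\emptyset'$.*

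*Proof.* Suppose that $z$ computes $\emptyset'$, and use (R) with pairs $a=(k,i)$. Enumerate $(k,i)$ into $A$ once all $(k,i')$ with $i'<i$ are in $A$ and
$$\mu(O_{k,0}\cup\dots\cup O_{k,i})>(i+1)2^{-k}.$$
There is a least $i_k$ with $(k,i_k)\notin A$. The sets $U_k=\bigcup_{i\le i_k}O_{k,i}$ and $W_k=\bigcup_{i<i_k}O_{k,i}$ are uniformly c.e. open. They satisfy $\mu(U_k)\le(i_k+1)2^{-k}$ and $\mu(W_k)\ge i_k2^{-k}$, so they form a difference test. Finally, $z\in U_k\setminus W_k$ for every $k$. $\square$

### 2.4 Game-theoretic probability

In this paper a *superfarthingale* is a function $V:(\mathcal M\times X)^*\to[0,\infty]$ that is finite at the empty sequence $\Lambda$ and satisfies
$$V(\pi)\ge\int V(\pi,p,y)\,p(dy)\quad\text{for all }\pi,p.$$

**Theorem 4 (Vovk and Shen [19]; Miyabe [14]).** *There is an optimal c.e. superfarthingale, that is, one that dominates every c.e. superfarthingale up to a constant factor.*

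In our compact setting the proof is short. List the non-negative c.e. functions as increasing limits of computable functions $S_s$, where $S_0=0$ and $S_s$ vanishes on sequences longer than $s$. The least superfarthingale above $S_s$ is computable by the backward recursion
$$\hat S_s(\pi)=\max\Big\{S_s(\pi),\ \max_p\int\hat S_s(\pi,p,y)\,p(dy)\Big\}.$$
Take the supremum over those $s$ with $\hat S_s(\Lambda)<1$, and sum over the list with geometric weights. We fix such a $V$, with computable approximations $V_s\uparrow V$.

We also need a game with two forecasters. A *play* is a sequence $\pi=(p_n,q_n,x_n)_{n\ge1}$ in $\mathcal M\times\mathcal M\times X$, and $\pi^n$ consists of its first $n$ rounds. A *$p$-superfarthingale* is a non-negative function $S$ on finite plays with $S(\Lambda)<\infty$ and
$$S(\pi^n)\ge\int S(\pi^n,p,q,y)\,p(dy)\quad\text{for all }\pi^n,p,q.$$
For a *$q$-superfarthingale* we integrate against $q$ instead. A play is *doubly game-random* if all c.e. superfarthingales of both kinds are bounded along it.

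Say that $\varphi$ *survives* on a path $x$ if $V$ is bounded along $(\varphi_n(x),x_n)_n$.

**Lemma 2.**

*(a) If $x$ is a Martin-Löf random path of a computable process $(\mu,\varphi)$, then $\varphi$ survives on $x$.*

*(b) If two total computable systems $\varphi,\psi$ survive on $x$, then the play $(\varphi_n(x),\psi_n(x),x_n)_n$ is doubly game-random.*

*Proof.* (a) The values of $V$ along the paths form a non-negative $\mu$-supermartingale, which is c.e. on the set of paths. Ville's maximal inequality gives a Martin-Löf test covering the paths on which it is unbounded.

(b) Substitute $\psi(x_{<n})$ for every $q_n$ in a c.e. $p$-superfarthingale. The result is a c.e. superfarthingale, so $V$ dominates it. The other case is symmetric. $\square$

## 3 Merging of two forecasters

The principle that two successful forecasters must eventually agree is known as Jeffreys's law; see [4, 18]. Vovk's proof makes two opposite bets whose product grows with the Hellinger distance. We use bets of the same kind, but with continuous functions in place of densities.

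### 3.1 Approximation of the Hellinger distance

Let
$$D(u;p,q)=-\ln p(e^u)-\ln q(e^{-u}),\qquad d_s(p,q)=\max_{j\le s}D(u_j;p,q).$$
The functions $d_s$ are uniformly computable, non-negative and non-decreasing in $s$. The following variational formula is classical; see [2].

**Lemma 3.** *We have $\sup_s d_s=-2\ln(1-h/2)\ge h$. In particular, $h$ is c.e.*

*Proof.* Let $a,b$ be the densities of $p,q$ with respect to $m=p+q$, and put $A=\int\sqrt{ab}\,dm=1-h/2$. The Cauchy–Schwarz inequality gives $A^2\le p(e^u)q(e^{-u})$ for every $u$.

Conversely, let $u=\frac12\ln\frac{b+\varepsilon}{a+\varepsilon}$. Both $p(e^u)$ and $q(e^{-u})$ are at most $\int\sqrt{(a+\varepsilon)(b+\varepsilon)}\,dm$, which tends to $A$ as $\varepsilon\to0$. Since $u$ is bounded, it is the $m$-almost everywhere limit of a uniformly bounded sequence chosen from the $u_j$. Bounded convergence completes the proof. $\square$

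**Lemma 4.** *Uniformly in $s$, there are a computable $p$-superfarthingale $S^s$ and a computable $q$-superfarthingale $T^s$, both with initial value $1$, such that*
$$S^s(\pi^n)\,T^s(\pi^n)\ge\exp\Big(\sum_{i\le n}d_s(p_i,q_i)-1\Big).$$

*Proof.* In round $n$, with forecasts $p,q$, let $u$ be the average of $u_0,\dots,u_s$ with weights proportional to
$$\max\{0,\ D(u_j;p,q)-d_s(p,q)+2^{-n}\}.$$
These numbers have sum at least $2^{-n}$, so $u$ is computable from $p,q$. By Hölder's inequality $D$ is concave in $u$. Hence $D(u;p,q)\ge d_s(p,q)-2^{-n}$.

Multiply $S^s$ by $e^{u(x_n)}/p(e^u)$, and multiply $T^s$ by $e^{-u(x_n)}/q(e^{-u})$. Each factor has mean $1$ under the corresponding forecast. Their product is $\exp D(u;p,q)$. $\square$

### 3.2 The merging theorem

Define the *separation* of two measures by
$$\mathrm{sep}(p,q)=\sup_j\min\{-p(v_j),\,q(v_j)\}.$$
The supremum is unchanged if we allow all Borel functions into $[-1,1]$. Thus $(1-\mathrm{sep})/2$ is the minimax error of a test between $p$ and $q$. Clearly $\mathrm{sep}$ is c.e. and $\mathrm{sep}\le\mathrm{TV}$.

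**Theorem 5.** *Let $\pi$ be a doubly game-random play.*

*(a) If $\pi$ does not compute $\emptyset'$, then $\sum_n h(p_n,q_n)<\infty$.*

*(b) In any case, for $0<t<1$ the set $\{n:\mathrm{sep}(p_n,q_n)>t\}$ has upper density at most $1-t$.*

*Proof.* (a) For $k\in\emptyset'$, let $s(k)$ be the stage at which $k$ is enumerated. The functions
$$S=\sum_{k\in\emptyset'}2^{-k}S^{s(k)},\qquad T=\sum_{k\in\emptyset'}2^{-k}T^{s(k)}$$
are c.e. superfarthingales of the two kinds. Let $C$ bound both along $\pi$. By Lemma 4, every sufficiently large $k\in\emptyset'$ satisfies
$$\sum_n d_{s(k)}(p_n,q_n)\le k\ln4+2\ln C+1<2k.\tag{1}$$

Let $O_k$ be the set of plays for which there is an $s$ with $k\notin\emptyset'_s$ and $\sum_n d_s(p_n,q_n)>2k$. These sets are uniformly c.e. open.

Suppose that $\sum_n h(p_n,q_n)=\infty$. By Lemma 3 and monotone convergence, $\pi\in O_k$ for every $k\notin\emptyset'$. By (1) and the monotonicity of $d_s$, we have $\pi\notin O_k$ for every sufficiently large $k\in\emptyset'$. After changing finitely many $O_k$, we conclude that $\pi$ computes $\emptyset'$.

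(b) We may assume that $t$ is rational. On the c.e. open set $\{\mathrm{sep}>t\}$, let $f$ be the average of the $v_j$ with weights proportional to
$$2^{-j}\max\{0,\ \min\{-p(v_j),q(v_j)\}-t\}.$$
On this set $f$ is computable from $p,q$. It satisfies $|f|\le1$, $p(f)\le-t$ and $q(f)\ge t$.

Fix a rational $\eta\in(0,1)$. In a round with $\mathrm{sep}>t$, multiply the two capitals by
$$1-\eta+\eta\,\frac{1+f(x_n)}{1-t}\qquad\text{and}\qquad1-\eta+\eta\,\frac{1-f(x_n)}{1-t}.$$
In every other round multiply both by $1-\eta$. The displayed factors are at least $1-\eta$ and have mean at most $1$ under $p$ and $q$ respectively. We therefore obtain c.e. superfarthingales of the two kinds.

The product of the displayed factors is at least $(1-\eta)^2(1+\frac{2\eta}{1-t})$. Both capitals are bounded, so the upper density $\theta$ in question satisfies
$$\theta\ln\Big(1+\frac{2\eta}{1-t}\Big)+2\ln(1-\eta)\le0.$$
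Divide by $\eta$ and let $\eta\to0$. $\square$

## 4 Universal predictor

The predictor follows the first hypotheses that $V$ has not refuted. The idea is identification by enumeration [7], with randomness deficiency as the criterion of refutation, as in [16]. Theorem 5 ensures that it does not matter which surviving hypothesis is chosen.

### 4.1 A list of forecasting systems

A *basic kernel* on $X^m$ is a map $\sigma\mapsto\sum_i g_i(\sigma)r_i$. Here $(g_i)$ is a finite partition of unity from a fixed computable list of arbitrarily fine ones, and the $r_i$ come from a computable dense sequence in $\mathcal M$.

Basic kernels can be computably numbered. Since $\mathcal M$ is convex, they are uniformly dense among the continuous maps $X^m\to\mathcal M$. Hence they are dense in mean square among the Borel maps, for every probability measure on $X^m$.

The next two lemmas are a form of the effective Lusin theorem; compare [9].

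**Lemma 5.** *From any sequence $(\kappa_j)_{j\ge0}$ of basic kernels on $X^m$, one can compute a continuous map $\mathrm{Lim}_j\,\kappa_j:X^m\to\mathcal M$ with the following property. If $\|\kappa_j(\sigma)-r\|\le2^{-j}$ for all $j$, then its value at $\sigma$ is $r$.*

*Proof.* Define pointwise $\kappa'_0=\kappa_0$ and
$$\kappa'_{j+1}=\kappa'_j+\frac{2^{1-j}}{\max\{2^{1-j},\|\kappa_{j+1}-\kappa'_j\|\}}\,(\kappa_{j+1}-\kappa'_j).$$
These maps take values in $\mathcal M$, and $\|\kappa'_{j+1}-\kappa'_j\|\le2^{1-j}$. Take their uniform limit. At a point $\sigma$ satisfying the hypothesis, induction gives $\kappa'_j(\sigma)=\kappa_j(\sigma)$ for all $j$. $\square$

**Lemma 6.** *There is a uniformly $\emptyset'$-computable sequence $(\psi^e)$ of forecasting systems, each total and computable, with the following property. For every Martin-Löf random path $x$ of a computable process $(\mu,\varphi)$, there is an $e$ such that $\psi^e_n(x)=\varphi_n(x)$ for all $n$.*

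*Proof.* Read the $e$-th partial computable function as assigning a basic kernel $\kappa_{n,j}$ on $X^{n-1}$ to each pair $\langle n,j\rangle$. If it is not total, replace its values from the first divergence onward by $0$. The resulting function is total and computable, and it is $\emptyset'$-computable uniformly in $e$. Let $\psi^e$ be $\mathrm{Lim}_j\,\kappa_{n,j}$ on $X^{n-1}$.

Now fix $(\mu,\varphi)$. Given $c,n,j$, search for a basic kernel $\kappa^c_{n,j}$ such that
$$\mu\{x:\|\kappa^c_{n,j}(x_{<n})-\varphi_n(x)\|<2^{-j}\}>1-2^{-c-n-j-1}.$$
This condition is c.e., and the search succeeds by density.

The paths with $\|\kappa^c_{n,j}(x_{<n})-\varphi_n(x)\|>2^{-j}$ for some $n\ge1$ and $j\ge0$ have measure at most $2^{-c}$. They form the trace of a c.e. open set, uniformly in $c$. A Martin-Löf random path avoids this set for some $c$. Let $e$ be an index of the corresponding array $(\kappa^c_{n,j})$ and apply Lemma 5. $\square$

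### 4.2 Convergence on difference random paths

**Theorem 6.** *There is a $\emptyset'$-computable predictor $\rho$ such that, for every computable process $(\mu,\varphi)$ and every $\mu$-difference random path $x$,*
$$\sum_n h(\rho_n(x),\varphi_n(x))<\infty .$$
*The same holds for every $\mu$-Martin-Löf random path that does not compute $\emptyset'$.*

*Proof.* For $\sigma=x_{<n}$ and $i=\langle e,c\rangle$, write $e(i)=e$ and define
$$w_e(\sigma)=\max_{m<n}V_n\big(\psi^e_1(x),x_1,\dots,\psi^e_m(x),x_m\big),$$
$$a_i(\sigma)=\min\{1,\max\{0,\,c+1-w_e(\sigma)\}\}.$$
Put $b_i=a_i\prod_{l<i}(1-a_l)$ for $i<n$, and put $b_n=\prod_{l<n}(1-a_l)$. These weights sum to $1$. Thus
$$\rho(\sigma)=\sum_{i\le n}b_i(\sigma)\,\psi^{e(i)}(\sigma)$$
is a $\emptyset'$-computable predictor.

By Lemma 1 it suffices to treat a Martin-Löf random path $x$ that does not compute $\emptyset'$. The sequence $w_e(x_{<n})$ is non-decreasing in $n$, and it is bounded exactly when $\psi^e$ survives on $x$.

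Choose $e_0$ by Lemma 6. By Lemma 2(a), $\psi^{e_0}$ survives. So for some $i_0=\langle e_0,c_0\rangle$ we have $a_{i_0}(x_{<n})=1$ for all $n$. When $n>i_0$, no index above $i_0$ receives weight. An index $i\le i_0$ whose system does not survive eventually receives weight $0$. Consequently there is a finite set $E$ of indices of surviving systems such that, for all large $n$, $\rho_n(x)$ is a convex combination of the $\psi^e_n(x)$ with $e\in E$.

For $e\in E$, the play $(\psi^{e_0}_n(x),\psi^e_n(x),x_n)_n$ is doubly game-random by Lemma 2(b). It is a computable image of $x$, so it does not compute $\emptyset'$. Theorem 5(a) gives $\sum_n h(\varphi_n(x),\psi^e_n(x))<\infty$. The result follows from the convexity of $h$. $\square$

Lemma 1, Theorem 6 and the triangle inequality for $\sqrt h$ give the merging half of Vovk's theorem over a general space.

**Corollary 1.** *Let $x$ be a Martin-Löf random path of two computable processes $(\mu,\varphi)$ and $(\nu,\psi)$. If $x$ is difference random for one of them, then $\sum_n h(\varphi_n(x),\psi_n(x))<\infty$.*

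## 5 Necessity of difference randomness

In this section $X=[0,1]$. The disagreements we construct all concern one c.e. open set,
$$G=(0,1)\setminus\{2^{-k}:k\ge1\}.$$

**Definition 2 (Simulation).** *A simulation of a computable process $(\mu,\varphi)$ is a partial computable map from $2^\omega$ to the paths of $\varphi$ that is defined $\lambda$-almost everywhere and sends $\lambda$ to $\mu$.*

A simulation preserves Martin-Löf randomness and difference randomness, since tests can be pulled back along it.

### 5.1 Markov chains from block codes

For $k\ge1$, let $I_k=[2^{-k},\frac54 2^{-k}]$ and $y_k=\frac32 2^{-k}$. A *table* is a computable sequence $(r_k)_{k\ge1}$ in $\mathcal M$ such that $r_k$ is supported in $[0,2^{1-k}]$.

A table defines a transition map $[0,1]\to\mathcal M$. It equals $r_k$ on $I_k$. It equals $\delta_0$ at $0$, at every $y_k$, and on $[3/4,1]$. It is affine on the remaining intervals. The map is computable, including at $0$, because the supports shrink effectively. The *chain of the table* is the Markov chain with this transition map and with $x_1$ distributed as $r_1$. It is a computable process with a total forecasting system.

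A *block code for $Z\in2^\omega$* is a uniformly c.e. family $(C_\sigma)_{\sigma\in2^*}$ with two properties. Each $C_\sigma$ is a prefix-free set of proper extensions of $\sigma$. If $\sigma\prec Z$, then $C_\sigma$ contains a prefix of $Z$.

A block code generates a tree of *nodes*. The root is the empty string, and the children of a node $\sigma$ are the members of $C_\sigma$. Nodes of equal depth are incomparable, and $Z$ has a prefix at every depth. Enumerate the nodes without repetition as $\sigma_1,\sigma_2,\dots$, each after its parent.

For $Y\in2^\omega$, let $k_n(Y)$ be the number of the node of depth $n$ that is a prefix of $Y$, or $\infty$ if there is none. Put
$$\Phi(Y)_n=2^{-k_n(Y)},\qquad\text{where }2^{-\infty}=0.$$
The map $\Phi$ is total and computable, since inspecting $\sigma_1,\dots,\sigma_m$ determines each coordinate to within $2^{-m}$.

Given that $Y$ passes through $\sigma_k$, it is uniformly distributed over the extensions of $\sigma_k$. Hence $\Phi$ simulates the chain $(\mu,\varphi)$ of the table
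$$p_k=\sum_{\sigma_l\in C_{\sigma_k}}\lambda(\sigma_l|\sigma_k)\,\delta_{2^{-l}}+(\text{remaining mass})\,\delta_0,\tag{2}$$
where $\lambda(\tau|\sigma)=2^{|\sigma|-|\tau|}$. The remaining mass need not be computable. The measure $p_k$ nevertheless is, because the atoms with large $l$ are close to $0$.

### 5.2 A random path with two probabilities

**Theorem 7.** *Let $Z\in2^\omega$ be Martin-Löf random but not difference random. There are two computable time-homogeneous Markov chains $(\mu,\varphi)$ and $(\nu,\psi)$ on $[0,1]$, with total simulations that send $Z$ to the same sequence $x$, such that:*

*(a) $x$ is Martin-Löf random for both $\mu$ and $\nu$;*

*(b) $\varphi_n(x)(G)=0$ for all $n$;*

*(c) the numbers*
$$\gamma_n=\psi_n(x)(G)=\mathrm{TV}(\varphi_n(x),\psi_n(x))=\mathrm{sep}(\varphi_n(x),\psi_n(x))$$
*are uniformly distributed in $[0,1]$.*

*Proof.* By Theorem 3, $Z$ computes $\emptyset'$. We enumerate a set $A$ and use (R) to obtain c.e. open sets with $Z\in O_{\sigma,i}\iff(\sigma,i)\notin A$.

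*The block code.* For each $\sigma$ we enumerate $C_\sigma$ in phases $i=0,1,\dots$. In phase $i$, consider the sequences in $O_{\sigma,i}$ that extend $\sigma$ but extend none of the finitely many strings from earlier phases. They form a c.e. open set. Enumerate into $C_\sigma$ a prefix-free set of proper extensions of $\sigma$ generating it.

If the strings enumerated in this phase reach a total conditional measure greater than $2^{-|\sigma|}$ given $\sigma$, interrupt the phase. *Mark* these strings as members of $C_\sigma$, put $(\sigma,i)$ into $A$, and start phase $i+1$.

Only finitely many phases are interrupted. The unmarked members of $C_\sigma$ have total conditional measure at most $2^{-|\sigma|}$. Suppose that $\sigma\prec Z$. Then $Z\notin O_{\sigma,i}$ for every interrupted phase $i$, and $Z\in O_{\sigma,i}$ for the last phase. So $C_\sigma$ contains a prefix of $Z$, and that prefix is unmarked. We have a block code for $Z$.

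*The two chains.* Let $\Phi$ and $(\mu,\varphi)$ be as in Section 5.1. If $\sigma_l$ is marked as a child of its parent at stage $s$, put $z_l=2^{-l}(1+2^{-s-2})$. If it is never marked, put $z_l=2^{-l}$. This is a computable sequence of reals with $z_l\in I_l$.

Let $\Psi(Y)_n=z_{k_n(Y)}$, where $z_\infty=0$. Then $\Psi$ is a total simulation of the chain $(\nu,\psi)$ whose table is (2) with $\delta_{z_l}$ in place of $\delta_{2^{-l}}$. No node along $Z$ is marked, so $\Phi(Z)=\Psi(Z)$. Call this sequence $x$. Statements (a) and (b) follow.

Let $\gamma_n$ be the conditional measure of the marked children of the node of depth $n-1$ along $Z$. The forecasts $\varphi_n(x)$ and $\psi_n(x)$ have a common part of mass $1-\gamma_n$, and each has a part of its own of mass $\gamma_n$. These three parts are mutually singular, and only the part belonging to $\psi_n(x)$ alone charges $G$. Thus $\psi_n(x)(G)=\mathrm{TV}=\gamma_n$. Take the function that equals $0$ on the common part, $-1$ on the part of $\varphi_n(x)$ and $1$ on the part of $\psi_n(x)$. It shows that $\mathrm{sep}=\gamma_n$ as well.

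*Uniform distribution.* Fix rationals $0<t<t'<1$. Call a child of $\sigma$ *early* if it and the members of $C_\sigma$ enumerated before it have total conditional measure at most $t'$. Let $N_n(Y)$ count the early nodes of depth at most $n$ along $Y$.

Given the previous nodes, the next node is early with $\lambda$-probability at most $t'$. For rational $\eta>0$, the Azuma–Hoeffding inequality gives
$$\lambda\{Y:N_n(Y)>(t'+\eta)n\}\le e^{-2\eta^2n}.$$
These sets are uniformly c.e. open, so the Martin-Löf random sequence $Z$ lies in only finitely many of them. Hence $\limsup_n N_n(Z)/n\le t'$.

The children of the node of depth $n-1$ along $Z$ have total conditional measure at most $\gamma_n+2^{1-n}$. If $n$ is large and $\gamma_n\le t$, they are therefore all early. Letting $t'\downarrow t$, we see that $\{n:\gamma_n\le t\}$ has upper density at most $t$. By Lemma 2 and Theorem 5(b), its complement has upper density at most $1-t$. So its density is $t$. $\square$

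In particular, the bound in Theorem 5(b) is attained for all $t$ at once.

### 5.3 The characterization

**Theorem 8.** *Let $X=[0,1]$. The following are equivalent for every $Z\in2^\omega$. In (ii) and (iii), $(\mu,\varphi)$ ranges over the computable processes, $\Phi$ ranges over their simulations defined at $Z$, and $x=\Phi(Z)$.*

*(i) $Z$ is difference random.*

*(ii) The predictor $\rho$ of Theorem 6 always satisfies $\sum_n h(\rho_n(x),\varphi_n(x))<\infty$.*

*(iii) Some predictor $\rho'$, not necessarily effective or measurable, always satisfies $\rho'_n(x)(G)-\varphi_n(x)(G)\to0$.*

*Proof.* Simulations preserve difference randomness, so Theorem 6 gives (i) $\Rightarrow$ (ii). The inequality $\mathrm{TV}^2\le h$ gives (ii) $\Rightarrow$ (iii).

Suppose that (i) fails. To refute (iii), it suffices to find simulations of two computable processes that agree at $Z$ and whose forecasts for $G$ do not merge along the common value. If $Z$ is Martin-Löf random, Theorem 7 provides them.

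Otherwise write $Z=bZ'$, where $b$ is a bit, and let $(U_j)$ be a Martin-Löf test covering $Z'$. Let $C_\sigma$ be a c.e. prefix-free set of proper extensions of $\sigma$ generating the part of $U_{|\sigma|+2}$ above $\sigma$. This is a block code for $Z'$, and each $C_\sigma$ has conditional measure at most $1/4$. Section 5.1 gives a chain $(\mu,\varphi)$ and its simulation $\Phi'$.

Let $(\nu,\theta)$ be the chain of the table
$$r_k=\tfrac12\delta_{y_k}+\sum_{\sigma_l\in C_{\sigma_k}}2\lambda(\sigma_l|\sigma_k)\,\delta_{2^{-l}}+(\text{remaining mass})\,\delta_0 .$$
It has a simulation $\Theta$. In each round, draw a new uniform real from the seed and compare it with the partial sums of the displayed weights, taken in order. To obtain precision $2^{1-m}$ it is enough to follow the chain while it stays among $\sigma_1,\dots,\sigma_m$. This succeeds whenever none of the reals drawn is dyadic.

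The measure $(\mu+\nu)/2$ has the computable conditional distributions
$$\psi_n=\frac{\varphi_n+2^{n-1}\theta_n}{1+2^{n-1}}.$$
Indeed, a history consisting of $n-1$ points of the form $2^{-l}$ has $2^{n-1}$ times as much probability under $\nu$ as under $\mu$. Almost every other history ends in $0$ or in some $y_k$, and there $\varphi_n=\theta_n=\delta_0$.

Put $\Phi(aY)=\Phi'(Y)$ for both bits $a$. Put $\Psi(bY)=\Phi'(Y)$ and $\Psi((1-b)Y)=\Theta(Y)$. These maps simulate $(\mu,\varphi)$ and $((\mu+\nu)/2,\psi)$, and they agree at $Z$. Along their common value, $\varphi_n(G)=0$ and $\psi_n(G)\ge1/4$ for every $n$. $\square$

**Corollary 2.** *No predictor over $[0,1]$ converges in Hellinger distance on all Martin-Löf random paths of all computable Markov chains.*

*Proof.* Apply Theorem 7 to Chaitin's $\Omega$. $\square$

## 6 Error bounds

Theorem 6 gives no bound on the expected total error. For a Borel predictor $\rho$ and a probability measure $\mu$ on $X^\omega$ with conditional distributions $\mu_n$, put
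$$L(\rho,\mu)=\sum_n\mathbb E_\mu\,h(\mu_n,\rho_n).$$
An *index* of a computable measure $\mu$ is an index of a program that, on input $j$, outputs a member of a fixed computable dense sequence of measures within distance $2^{-j}$ of $\mu$. Let $K(\mu)$ be the least value of $K(e)$ over the indices $e$ of $\mu$.

### 6.1 Solomonoff's bound

The next bound covers all computable measures, including those whose conditional distributions are not computable [1].

**Theorem 9.**

*(a) There is a $\emptyset'$-computable predictor $\rho^*$ such that every computable probability measure $\mu$ on $X^\omega$ satisfies*
$$L(\rho^*,\mu)\le K(\mu)\ln2+2\log_2K(\mu)+2 .$$

*(b) The Hellinger errors of $\rho^*$ are summable on every 2-random path of every computable process.*

*(c) For $X=[0,1]$, there is a computable $\mu$ such that every oracle computing a predictor $\rho$ with $L(\rho,\mu)<\infty$ computes $\emptyset'$.*

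*Proof.* (a) We first obtain a dominating measure of low degree by a standard compactness argument.

For each $e$, consider the closed ball of radius $2^{1-j}$ around the $j$-th output of program $e$. Accept these balls in order, each after verifying that its centre is at distance less than $2^{1-i}$ from the $i$-th centre for all $i<j$. The accepted balls have a non-empty intersection $\mathcal C_e$, which is $\Pi^0_1$ uniformly in $e$. If $e$ is an index of $\mu$, then $\mathcal C_e=\{\mu\}$.

Consider the sequences $(\xi,m_0,m_1,\dots)$ of probability measures on $X^\omega$ such that $m_e\in\mathcal C_e$ and $\xi\ge2^{-K(e)}m_e$ for every $e$. Since $K$ is approximable from above, they form a $\Pi^0_1$ subset of an effectively compact space. It is non-empty by Kraft's inequality. By the low basis theorem, it has a member computable from a set $B$ with $B'\equiv_T\emptyset'$. Thus $\xi$ is $B$-computable, and $\xi\ge2^{-K(\mu)}\mu$ for every computable $\mu$.

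Let $\xi_n$ be the conditional distributions of $\xi$. For a Borel map $\kappa:X^{n-1}\to\mathcal M$, put
$$R_n(\kappa)=\mathbb E_\xi\|\kappa(x_{<n})-\delta_{x_n}\|^2 .$$
The squared norm is a weighted sum of squares of linear functionals, so
$$R_n(\kappa)=R_n(\xi_n)+\mathbb E_\xi\|\kappa-\xi_n\|^2.$$
On basic kernels $R_n$ is $B$-computable. Its infimum over them is $R_n(\xi_n)$, which is therefore $\emptyset'$-computable uniformly in $n$.

Put $\varepsilon_n=2^{-2^n}$. Using $\emptyset'$, find basic kernels with
$$\mathbb E_\xi\|\kappa_{n,j}-\xi_n\|^2<\varepsilon_n2^{-3j-1}.$$
Let $\rho^*$ be $\mathrm{Lim}_j\,\kappa_{n,j}$ on $X^{n-1}$. By Markov's inequality and Lemma 5, $\rho^*_n=\xi_n$ outside a set of $\xi$-measure at most $\varepsilon_n$.

Write $k=K(\mu)$, so that $\mu\le2^k\xi$. The chain rule for relative entropy gives, as in Solomonoff's proof,
$$\sum_n\mathbb E_\mu h(\mu_n,\xi_n)\le\sum_n\mathbb E_\mu\mathrm{KL}(\mu_n\|\xi_n)\le k\ln2 .$$
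Since $h\le2$, replacing $\xi_n$ by $\rho^*_n$ adds at most
$$2\sum_{n\ge1}\min\{1,2^{k-2^n}\}\le2\log_2k+2.$$

(b) By Lemma 3, the function $\sum_n h(\varphi_n(x),\rho^*_n(x))$ is c.e. relative to $\emptyset'$ on the paths. It has finite integral by (a). Hence it is finite on every 2-random path.

(c) We hide halting times in distant digits, as in [1]. Let the pairs $(x_{2k+1},x_{2k+2})$ be independent, with $x_{2k+1}$ uniform. If $k$ enters $\emptyset'$ at stage $s$, let $x_{2k+2}$ be the $(s+1)$-th binary digit of $x_{2k+1}$. Otherwise let it be an independent fair bit. The first law is obtained from the second by moving mass a distance at most $2^{-s}$, so $\mu$ is computable.

Let $\bar\rho_n$ be the mean of $\rho_n$. The number $\mathbb E_\mu|x_{2k+2}-\bar\rho_{2k+2}|$ is computable from $k$ and an oracle for $\rho$. It equals $1/2$ for $k\notin\emptyset'$. For $k\in\emptyset'$ it is at most $(\mathbb E_\mu h(\mu_{2k+2},\rho_{2k+2}))^{1/2}$, which tends to $0$. This decides $\emptyset'$ for all but finitely many $k$. $\square$

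### 6.2 The price of an error bound

Let $\ell$ be Lebesgue measure on $[0,1]$, and let $P=\ell^\omega$. The last theorem shows that Theorem 1 has no analogue over $[0,1]$, even with weak 2-randomness in place of Martin-Löf randomness.

**Theorem 10.** *Let $\rho$ be a Borel predictor over $[0,1]$. Suppose that there is a total computable function $g$ with $L(\rho,\mu)\le g(e)$ whenever $e$ is an index of a computable product measure $\mu$. Then some weakly 2-random sequence $x$ for $P$ satisfies*
$$\limsup_n\mathrm{TV}(\rho_n(x),\ell)=1 .$$

Call $(B,Q)$ a *condition* if $B\subseteq[0,1]^\omega$ is compact and depends on finitely many coordinates, $Q$ is a $\Pi^0_1$ set, and $P(B\cap Q)>0$.

**Lemma 7.** *Under the hypothesis of Theorem 10, let $(B,Q)$ be a condition and let $r\ge2$ be an integer. There is a condition $(B',Q)$ with $B'\subseteq B$ such that every $x\in B'$ has an $n>r$ with $\mathrm{TV}(\rho_n(x),\ell)\ge1-2/r$.*

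*Proof.* Let $B$ depend on the first $m\ge r$ coordinates. Choose a rational $\alpha>0$ with $P(B\cap Q)\ge3\alpha$. Choose a finite union $C$ of closed rational boxes in those coordinates with $P(B\triangle C)<\alpha/4$. Then $H=C\cap Q$ is $\Pi^0_1$ and $P(H)\ge2\alpha$.

We construct a computable product measure $\mu=\prod_n\mu_n$. By the recursion theorem we may use its index $e$. Choose integers
$$T>4r^2g(e)/\alpha,\qquad N>r^T/\alpha^2.$$
Divide the rounds $m+1,\dots,m+NT$ into intervals $J_1,\dots,J_N$ of length $T$, numbered from the latest to the earliest.

Let $f_s$ be the density that equals $r$ on the first $1/r$ of every dyadic interval of length $2^{-s}$, and $0$ elsewhere. Then $\mathrm{TV}(f_s\ell,\ell)=1-1/r$. To *activate* $J_b$ at stage $s$ means to set $\mu_n=f_s\ell$ for all $n\in J_b$. We then write
$$F_b(x)=\prod_{n\in J_b}f_s(x_n).$$

Activate $J_1$ at stage $0$. After activating $J_b$, wait for confirmation that $\int_HF_b\,dP<\alpha$. This is a c.e. event, because $H$ is $\Pi^0_1$ and $F_bP$ is a computable measure. If confirmation arrives and $b<N$, activate $J_{b+1}$ at the current stage. In rounds that are never activated, put $\mu_n=\ell$.

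The measure $f_s\ell$ is obtained from $\ell$ by moving mass a distance at most $2^{-s}$. So $\mu$ is computable uniformly in $e$, as the recursion theorem requires.

The functions $F_b-1$ are orthogonal in $L^2(P)$ and have squared norm at most $r^T$. If the wait for $b$ ends, then $\int_H(F_b-1)\,dP<-\alpha$. By Bessel's inequality, this happens at most $r^T/\alpha^2<N$ times. The last activated interval $J_b$ therefore satisfies
$$\int_HF_b\,dP\ge\alpha.\tag{3}$$
Every round before $J_b$ is uniform. Hence $\mu$ and $F_bP$ agree on events determined by the end of $J_b$.

Let $E$ be the event that $\mathrm{TV}(\rho_n(x),\mu_n)\le1/r$ for some $n\in J_b$. Outside $E$, the total Hellinger error is at least $T/r^2$. Thus
$$\int_{E^c}F_b\,dP=\mu(E^c)\le r^2g(e)/T<\alpha/4 .$$
By independence, $\int_{B\triangle C}F_b\,dP=P(B\triangle C)<\alpha/4$. Together with (3), these bounds give $P(B\cap Q\cap E)>0$.

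By inner regularity, there is a compact $B'\subseteq B\cap E$ that depends on finitely many coordinates and has $P(B'\cap Q)>0$. For $x\in E$, the triangle inequality gives $\mathrm{TV}(\rho_n(x),\ell)\ge1-2/r$ for some $n\in J_b$. $\square$

*Proof of Theorem 10.* Start with $B=Q=[0,1]^\omega$ and alternate between two steps. In the first, apply Lemma 7 with the next value of $r$. In the second, take the next null $\Pi^0_2$ set $\bigcap_kU_k$, with the $U_k$ decreasing. Choose $k$ with $P(U_k)<P(B\cap Q)$, and replace $Q$ by $Q\setminus U_k$.

The sets $B\cap Q$ form a decreasing sequence of non-empty compact sets. Any point in their intersection is weakly 2-random and has the required limit superior. $\square$

Theorem 10 applies to $\rho^*$, since $K(e)\le e+O(1)$. It also applies to every Borel version of the conditional distributions of a Bayes mixture of all computable measures whose weights have positive lower bounds computable from the indices. Over $[0,1]$, no such mixture has the convergence property of Theorem 6.

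## References

1. Ackerman, N.L., Freer, C.E., Roy, D.M.: On the computability of conditional probability. Journal of the ACM 66(3) (2019)
2. Alberti, P.M.: A note on the transition probability over C\*-algebras. Letters in Mathematical Physics 7, 25–32 (1983)
3. Bienvenu, L., Hölzl, R., Miller, J.S., Nies, A.: Denjoy, Demuth and density. Journal of Mathematical Logic 14(1) (2014)
4. Dawid, A.P.: Statistical theory: the prequential approach. Journal of the Royal Statistical Society A 147, 278–292 (1984)
5. Downey, R., Hirschfeldt, D.R.: Algorithmic Randomness and Complexity. Springer (2010)
6. Franklin, J.N.Y., Ng, K.M.: Difference randomness. Proceedings of the American Mathematical Society 139, 345–360 (2011)
7. Gold, E.M.: Language identification in the limit. Information and Control 10, 447–474 (1967)
8. Hoyrup, M., Rojas, C.: Computability of probability measures and Martin-Löf randomness over metric spaces. Information and Computation 207(7), 830–847 (2009)
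9. Hoyrup, M., Rojas, C.: An application of Martin-Löf randomness to effective probability theory. In: CiE 2009, pp. 260–269 (2009)
10. Hoyrup, M., Rojas, C., Weihrauch, K.: Computability of the Radon–Nikodym derivative. Computability 1, 3–13 (2012)
11. Huttegger, S.M., Walsh, S., Zaffora Blando, F.: Algorithmic randomness and the weak merging of computable probability measures. arXiv:2504.00440 (2025)
12. Hutter, M., Muchnik, A.: On semimeasures predicting Martin-Löf random sequences. Theoretical Computer Science 382, 247–261 (2007)
13. Lattimore, T., Hutter, M.: On Martin-Löf (non-)convergence of Solomonoff's universal mixture. Theoretical Computer Science 588, 2–15 (2015)
14. Miyabe, K.: An optimal superfarthingale and its convergence over a computable topological space. In: Algorithmic Probability and Friends, LNCS 7070. Springer (2013)
15. Solomonoff, R.J.: Complexity-based induction systems: comparisons and convergence theorems. IEEE Transactions on Information Theory IT-24, 422–432 (1978)
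16. Vitányi, P.M.B., Chater, N.: Identification of probabilities. Journal of Mathematical Psychology 76, 13–24 (2017)
17. Vovk, V.: On a randomness criterion. Soviet Mathematics Doklady 35, 656–660 (1987)
18. Vovk, V.: Merging of opinions in game-theoretic probability. Annals of the Institute of Statistical Mathematics 61, 969–993 (2009)
19. Vovk, V., Shen, A.: Prequential randomness and probability. Theoretical Computer Science 411, 2632–2646 (2010)
20. Weihrauch, K.: Computably regular topological spaces. Logical Methods in Computer Science 9(3) (2013); arXiv:1306.4078
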